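# Learning Stackelberg Equilibria Without Controlling the Follower

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy maker chooses her own policy, but not the way others react to it. Existing sample-efficient algorithms for Stackelberg equilibria in general-sum Markov games nevertheless choose the follower's actions during learning, or assume a specific response model.

This paper shows that such control is unnecessary when the follower also has to learn the game from noisy rewards. Our leader only announces commitments and watches the resulting trajectories and rewards. Against an arbitrary, unknown learning algorithm that is retrained on each commitment, she finds a Stackelberg equilibrium, optimal up to the gap of Bai, Jin, Wang and Xiong, after $\tilde O(HS^2AB)$ commitments. The dependence on the numbers of states and actions is tight up to logarithmic factors. In contrast, a follower who already knows the game forces $2^{\Omega(S)}$ commitments. For followers who reuse data across commitments, we prove an exponential worst-case lower bound, and show that posterior sampling is sample-efficient under every prior on games with Bernoulli rewards. In linear bandit games, the optimal number of commitments is $\tilde\Theta(d^2)$.

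## 1 Introduction

Many design problems have two levels. A *leader* commits to a policy, and a *follower* with different interests adapts to it. In the AI Economist [26], a government sets taxes while citizens learn how to act under them. The leader's goal is a *Stackelberg equilibrium*: the commitment that serves her best once the follower responds optimally.

Bai, Jin, Wang and Xiong [3] began the study of this problem under noisy reward feedback. They showed that the exact Stackelberg value cannot be learned, and that it can be learned up to a quantity $\mathsf{gap}_\varepsilon$. Their algorithms choose the actions of both players. In particular, their follower must run reward-free exploration, because an ordinary reinforcement learning (RL) guarantee does not promise data on his other near-optimal policies, or on their effect on the leader.

A real follower explores only for his own benefit. This creates two difficulties. First, there are exponentially many commitments, and the response that the leader wants may be attractive under very few of them. Second, the follower may settle on one of several near-optimal responses, while another would be disastrous for the leader.

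In this work, we show that neither difficulty survives if the follower uses an algorithm that works in every game. Our contributions are as follows.

- As a warm-up, we show that a follower who knows the game forces the leader to try $2^{\Omega(S)}$ commitments, even if she sees his rewards (Section 3).
- Our main result concerns general-sum Markov games with a farsighted follower. Against **any** PAC or no-regret algorithm that is retrained on each commitment, $\tilde O(HS^2AB)$ commitments suffice to find a $(\mathsf{gap}_\varepsilon+\varepsilon)$-approximate Stackelberg equilibrium. We prove a lower bound of $\tilde\Omega(S^2AB)$ (Section 4).
- We consider followers who keep their data between commitments. Such a follower can learn well in every game and still hide one particular game for exponentially long. He cannot do so when the game is drawn from a prior, independently of his algorithm (Section 5).
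- For linear bandit games, we show that $\tilde\Theta(d^2)$ commitments are necessary and sufficient (Section 6).

### 1.1 Related work

**Learning with a controlled follower.** The results of [3] cover bandit, bandit-RL, linear and matrix games. Gan et al. [10] sharpen them for matrix games. Zhong et al. [27] treat Markov games, mainly with myopic followers, and Gan et al. [11] treat farsighted agents through reward-free exploration. In all of these works, the learning algorithm prescribes the follower's play.

**Learning from an informed follower.** Best-response queries are studied in [18, 20], and quantal responses in [6]. Exponential lower bounds appear in [20] and, for an omniscient follower with noisy rewards, in [25]. Theorem 1 is a simple Markov-game example of the same phenomenon.

**Learning against a learning follower.** Kao et al. [14] assume a common reward. Donahue et al. [8] and Yu and Chen [23] study general-sum bandit games, where the leader can afford to try every commitment. For matrix games with hidden follower rewards, Brown et al. [5] simulate best-response queries, and Zhang et al. [24] prove impossibility against general no-regret learners. We know of no earlier polynomial guarantee for general-sum Markov games with a farsighted follower running an arbitrary learning algorithm.

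**Exploration forced by performance guarantees.** The idea that a uniformly good algorithm must explore goes back to Lai and Robbins [15]. Jung et al. [13] use it to free-ride on another agent in multi-armed bandits, and Banerjee et al. [4] use it for inference in linear bandits. These are the closest precedents for our argument. We combine the idea with optimism [12] and posterior sampling [19]. Our use of the latter resembles its role in incentivized exploration [21].

## 2 Preliminaries

**Markov games.** A game $M$ has horizon $H$, $S$ states, a fixed initial state, $A$ leader actions and $B$ follower actions. At step $h$ in state $s$, the players simultaneously choose $a$ and $b$. We call $x=(h,s,a,b)$ a *cell*, and write $X=HSAB$. The *outcome* of a cell consists of rewards $r_1,r_2\in[0,1]$ for the leader and follower, and a next state drawn from $P(\cdot|x)$. These three are independent. The mean rewards are $\bar r_i(x)$.

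A policy maps the states and actions seen in the current episode to a distribution over actions. The leader chooses from an arbitrary class $\Pi$, such as all Markov policies or all policies. We write $V_i(\mu,\nu)$ for player $i$'s expected return under leader policy $\mu$ and follower policy $\nu$. A superscript names the game when needed. The bandit and bandit-RL games of [3] are the case where $\Pi$ consists of constant actions. Matrix games are the case $H=S=1$.

**Best response, Stackelberg equilibrium.** Let $U(\mu)=\max_\nu V_2(\mu,\nu)$. Following [3], define
$$\mathsf{BR}_\varepsilon(\mu)=\{\nu:V_2(\mu,\nu)\ge U(\mu)-\varepsilon\},\qquad \phi_\varepsilon(\mu)=\min_{\nu\in\mathsf{BR}_\varepsilon(\mu)}V_1(\mu,\nu).$$
Let $\mathsf{OPT}_\varepsilon=\sup_{\mu\in\Pi}\phi_\varepsilon(\mu)$ and $\mathsf{gap}_\varepsilon=\mathsf{OPT}_0-\mathsf{OPT}_\varepsilon$. For $\varepsilon\in(0,1)$, the goal is to find $\hat\mu\in\Pi$ with
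$$\phi_0(\hat\mu)\ge \mathsf{OPT}_0-\mathsf{gap}_\varepsilon-\varepsilon. \tag{1}$$
The gap term is unavoidable even with control of the follower [3].

**Learning without control.** Play proceeds in *rounds*. In each round, the leader announces some $\mu\in\Pi$ and plays it for $2n$ episodes. The follower adaptively chooses his own policies $\nu^1,\dots,\nu^{2n}$. The leader observes states, actions and both rewards, but not his algorithm or policies.

An algorithm for one round is a **$\rho$-learner** if, in every game of the given size and for every $\mu\in\Pi$, with probability at least $2/3$,
$$\frac1n\sum_{k=n+1}^{2n}V_2(\mu,\nu^k)\ge U(\mu)-\rho. \tag{2}$$
Any PAC algorithm that trains for $n$ episodes and then plays its output is of this form. So is any algorithm whose regret is at most $\rho n$ with probability $2/3$.

**Assumption A** (Noisy rewards). The true game has $\mathrm{Var}(r_2(x))\ge\sigma^2$ in every cell, for a known $\sigma>0$.

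Throughout, $c,C>0$ are absolute constants, and $\tilde O$ hides logarithms of all parameters, including $n$.

## 3 Warm-up: hardness with an informed follower

One might expect the ideal follower to be one who always responds perfectly. The opposite is true.

**Theorem 1** (Exponential lower bounds). *Let $S\ge C$, $H=A=B=2$, $\varepsilon=1/20$, and let $\Pi$ be the Markov policies. There is a family of games with $\sigma^2=3/16$ for which the following holds. In either case below, any leader using at most $e^{cS}$ rounds violates (1) with probability at least $2/3$ on some game of the family.*

*(a) The follower knows the game and always best responds.*

*(b) The follower runs a certain $\rho$-learner, with any $\rho\le1/20$ and $n\ge CS/\rho^2$, but his rewards are hidden from the leader.*

In the hard instance, the follower enters a region of the game only if the leader's policy nearly matches a secret string. The string can only be read from his rewards inside that region. The proof is in Appendix B.

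**Necessity of noise.** Assumption A cannot simply be dropped either. Take a $2\times2$ bandit game in which every reward equals $1$, except that $r_1(a^\circ,b_2)=0$ for an unknown $a^\circ$. Here $\mathsf{gap}_\varepsilon=0$. A $\rho$-learner may keep playing $b_1$ as long as it pays $1$. The leader then learns nothing about $a^\circ$, however long she waits.

## 4 Markov games with a learning follower

We now show that these are the only obstacles: a learning follower with visible, noisy rewards is enough.

### 4.1 Algorithm description

Given a budget of $J$ rounds, let $K=2nJ$ be the total number of episodes, and set
$$L=(4S+1)\log(K+1)+\log(10X/\delta),\qquad D=4XL\log(K+1).$$
Let $N_j(x)$ count visits to $x$ before round $j$. Its *width* is $w_j(x)=\min\{1,\sqrt{L/N_j(x)}\}$. We use the Hellinger distance, given by $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

The confidence set $\mathcal C_j$ consists of the games with $\bar r_2\le1-\sigma^2$ such that, at every visited cell $x$:

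- both mean rewards are within $w_j(x)$ of their empirical means;
- the transition law is within Hellinger distance $w_j(x)$ of its empirical law.

**Algorithm 1** (Learning Stackelberg without control). For $j=1,\dots,J$:

1. Choose $(\mu_j,G_j)\in\Pi\times\mathcal C_j$ that maximizes $\phi^{G}_\varepsilon(\mu)$ to within $\varepsilon/2$.
2. If $\phi_\rho^G(\mu_j)\ge\phi_\varepsilon^{G_j}(\mu_j)-\varepsilon/2$ for all $G\in\mathcal C_j$, stop and output $\hat\mu=\mu_j$.
3. Otherwise, announce $\mu_j$ for one round and record the trajectories.

The output is arbitrary if $\mathcal C_j$ is empty or the budget runs out.

### 4.2 Main result

**Theorem 2** (Learning Stackelberg from any learner). *Suppose Assumption A holds, $\rho\le\sigma^2\varepsilon/(48H)$, and $n\ge10^4H^3/\varepsilon^2$. Suppose that in each round the follower runs some $\rho$-learner, whose choice may depend on the past and on the true game. Then, with a budget of*
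$$J=\tilde O\big(HS^2AB/\sigma^4\big)$$
*rounds, Algorithm 1 outputs $\hat\mu$ such that, with probability at least $1-\delta$,*
$$\phi_0(\hat\mu)\ge\phi_\rho(\hat\mu)\ge\mathsf{OPT}_0-\mathsf{gap}_\varepsilon-\varepsilon.$$

The proof is in Appendix C.1. It is unchanged if the sets $\mathsf{BR}_\varepsilon$ contain only deterministic policies, as in the bandit and matrix games of [3].

**Implications.** The number of rounds does not depend on $\Pi$, and depends on the accuracy only through $\log n$. If $\Pi$ is Markov and the follower runs a standard algorithm such as UCBVI [2], the total number of episodes is polynomial.

The output is certified against every $\rho$-best response, including those that the follower never played. He may even know the game and pick the least revealing learner. All that matters is that his procedure would also have succeeded in a different game.

**Overview of the proof.** If the test in Step 2 fails, some plausible game has a near-optimal response that passes through cells of large width. For the analysis only, we raise the follower's rewards in that game by $\sigma^2w_j(x)$. In the resulting game, *every* near-optimal response passes through such cells, so any learner must visit them. But he cannot distinguish this game from the true one without visiting them. He therefore behaves, with constant probability, as if he had been paid an exploration bonus.

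**Lower bound.** The dependence on $S$, $A$ and $B$ in Theorem 2 cannot be improved. The proof is in Appendix C.2.

**Theorem 3** (Lower bound on the number of rounds). *Let $A,B\ge2$, $S\ge C\log(AB)$ and $\varepsilon\le(SAB)^{-C}$. Set $H=\lfloor\log_2(S-1)\rfloor+3$, $\sigma^2=3/16$ and $\rho=\sigma^2\varepsilon/(48H)$. There exist a class $\Pi$ and a $\rho$-learner with $n=\mathrm{poly}(S,A,B,1/\varepsilon)$ such that any leader who achieves (1) with probability $2/3$, in every game satisfying Assumption A, needs*
$$\Omega\left(\frac{S^2AB}{H^4\log(SAB)}\right)=\tilde\Omega(S^2AB)\quad\text{rounds.}$$

**Computation.** Our guarantees are statistical. Computing an optimal commitment is NP-hard already in known extensive-form games with chance moves [17], and we make no runtime claim.

## 5 Followers with memory

Theorem 2 asks for (2) to hold conditionally on the past. A follower who relies on old data may only satisfy it unconditionally.

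**Setting.** A **persistent $(\rho,\delta_0)$-learner** is a single algorithm that runs through all rounds. In every game, against every leader strategy, and in each given round, it satisfies (2) with probability at least $1-\delta_0$.

This small change has a large effect.

**Theorem 4** (Hardness with memory). *In the setting of Theorem 1, let $\rho\le1/20$, $n\ge CS/\rho^2$ and $e^{-c\sqrt S}\le\delta_0\le1/3$. For any leader using at most $e^{cS}$ rounds, there are a game in the family and a persistent $(\rho,\delta_0)$-learner on which she violates (1) with probability at least $2/3$. This holds although she sees all rewards.*

This follower starts with a correct guess of the game and merely *verifies* it. Verification takes about $\sqrt S$ samples, whereas the leader needs about $S$.

The construction requires the follower's algorithm to be correlated with the game. Without that correlation, the following algorithm succeeds.

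**Algorithm 2** (Posterior sampling). In round $j=1,\dots,J$, draw $G_j$ from the posterior given the trajectories so far. Announce $\mu_j=\mu(G_j)$, where $\mu(G)$ maximizes $\phi^G_\varepsilon$ to within $1/K$. At the end, output a uniformly random $\hat\mu$ among $\mu_1,\dots,\mu_J$.

The posterior does not depend on the follower's algorithm.

**Theorem 5** (Learning under any prior). *Draw $M$ from any prior on games with Bernoulli rewards, independently of the follower's algorithm.*

*(a) Suppose Assumption A holds almost surely. Let $\tau=\varepsilon/(12H)$ and use $\delta=\tau$ in $L$. Suppose the follower is a persistent $(\rho,\delta_0)$-learner with*
$$\rho\le\frac{\sigma^2\tau^3}{10^3HX^2\sqrt L},\qquad \delta_0\le\frac{\tau}{4X},\qquad n\ge\frac{128H^2XL}{\tau^3}.$$
*Then Algorithm 2 with $J=\tilde O(H^2S^2AB/\varepsilon)$ satisfies*
$$\mathbb E[\phi_0(\hat\mu)]\ge\mathbb E[\phi_\rho(\hat\mu)]\ge\mathbb E[\mathsf{OPT}_0-\mathsf{gap}_\varepsilon]-\varepsilon.$$

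*(b) Suppose instead that, in every game and against every leader, the follower's regret $\sum_{k\le K}(U(\mu^k)-V_2(\mu^k,\nu^k))$ is at most $R$ with probability $1-1/K$, where $R\ge1$. Then Algorithm 2 with rounds of $\lceil R/\varepsilon\rceil$ episodes satisfies, without Assumption A,*
$$\mathbb E\sum_{k\le K}\big(\mathsf{OPT}_0-\mathsf{gap}_\varepsilon-V_1(\mu^k,\nu^k)\big)\le\tilde O\big(H^3S^2AB\,R/\varepsilon+H^2S\sqrt{ABK}\big).$$

Both theorems are proved in Appendix D.

**Implications; overview of the proof.** For fixed $\varepsilon$, any follower with $\sqrt K$ regret gives the leader $\sqrt K$ regret up to the gap. The reason is that posterior sampling is a perfect bluff. The follower cannot tell whether the leader sampled $G_j$ or knows it to be the true game. His guarantee covers informed leaders, so he must respond well for $G_j$ unless new data refute it.

**Worst-case games.** Suppose $\Pi$ is finite and the leader knows the follower's algorithm. She has finitely many deterministic strategies, so the minimax theorem applies to part (a). It yields one randomized strategy with that guarantee in *every* Bernoulli game satisfying Assumption A. By Theorem 4, this strategy must depend on the follower.

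## 6 Linear bandit games

**Setting.** The leader commits to an action $a$ and the follower picks $b$, both from finite sets. Rewards are $r_i=f(a,b)^\top\theta_i+z_i$, with known features $f(a,b)\in\mathbb R^d$, independent standard Gaussian noises $z_i$, and $\|f\|_2,\|\theta_i\|_2\le1$. As in [3], $\mathsf{BR}_\varepsilon(a)$ is a set of actions. A learner now needs to satisfy (2) only on linear games with these features, $\|\theta_1\|_2\le1$ and $\|\theta_2\|_2\le17$.

**Algorithm and guarantee.** We run Algorithm 1 with least-squares confidence ellipsoids, and with $\phi_{\varepsilon/2}$ in place of $\phi_\rho$ in Step 2.

**Theorem 6** (Linear bandit games). *Let $\varepsilon\le1/13$.*

*(a) Suppose the follower runs an $(\varepsilon/4)$-learner in each round, with $n\ge2^{16}/\varepsilon^2$. Within $\tilde O(d^2)$ rounds, with probability $1-\delta$, the algorithm outputs $\hat a$ with $\phi_{\varepsilon/2}(\hat a)\ge\mathsf{OPT}_0-\mathsf{gap}_\varepsilon-\varepsilon$.*

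*(b) For $d\ge3$, there are features for which achieving (1) with probability $2/3$ takes $\Omega(d^2/\varepsilon^2)$ samples even with control, and $\Omega(d^2)$ rounds against some such learner.*

The proof is in Appendix E. Part (b) adapts the standard hypercube construction [16, Chapter 24]. It also shows that the $\tilde O(d^2/\varepsilon^2)$ bound of [3] is tight, closing the factor of $d$ left open there.

## 7 Conclusion

A leader can learn a Stackelberg equilibrium of a general-sum Markov game from the exploration that a selfish follower performs anyway. What makes the problem exponentially hard is a follower's prior knowledge of the game. Open directions include the optimal dependence on $H$ and $\sigma$, the optimal number of rounds for specific classes such as all Markov policies, and games with several followers.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

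[2] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.

[3] Y. Bai, C. Jin, H. Wang, C. Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. NeurIPS 2021.

[4] D. Banerjee, A. Ghosh, S. R. Chowdhury, A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. AISTATS 2023.

[5] W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? NeurIPS 2023.

[6] S. Chen, M. Wang, Z. Yang. Actions speak what you want. arXiv:2307.14085.

[7] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition, 2006.

[8] K. Donahue, N. Immorlica, M. Jagadeesan, B. Lucier, A. Slivkins. Impact of decentralized learning on player utilities in Stackelberg games. arXiv:2403.00188.

[9] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

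[10] J. Gan, M. Han, J. Wu, H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990.

[11] J. Gan, R. Majumdar, D. Mandal, G. Radanovic. Stochastic principal-agent problems: efficient computation and learning. arXiv:2306.03832.

[12] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

[13] C. Jung, S. Kannan, N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. arXiv:1810.08743.

[14] H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT 2022.

[15] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[16] T. Lattimore, C. Szepesvári. *Bandit Algorithms*, 2020.

[17] J. Letchford, V. Conitzer. Computing optimal strategies to commit to in extensive-form games. EC 2010.

[18] J. Letchford, V. Conitzer, K. Munagala. Learning and approximating the optimal strategy to commit to. SAGT 2009.

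[19] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS 2013.

[20] B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. AAAI 2019.

[21] M. Sellke, A. Slivkins. The price of incentivizing exploration. EC 2021.

[22] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM Journal on Computing, 2017.

[23] Y. Yu, H. Chen. Decentralized online learning in general-sum Stackelberg games. UAI 2024.

[24] Y. Zhang, Y.-A. Ma, E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770.

[25] G. Zhao, B. Zhu, J. Jiao, M. I. Jordan. Online learning in Stackelberg games with an omniscient follower. ICML 2023.

[26] S. Zheng et al. The AI Economist: improving equality and productivity with AI-driven tax policies. arXiv:2004.13332.

[27] H. Zhong, Z. Yang, Z. Wang, M. I. Jordan. Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers? arXiv:2112.13521.

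## A Technical tools

Write $\kappa=\sigma^2\le1/4$, and let $M(x)$ denote the law of the outcome of cell $x$. Recall that $\mathsf h$ is a metric bounded by $1$, that $\mathsf h^2$ is subadditive over products, and that $\mathrm{TV}\le\sqrt2\,\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$.

For a round with commitment $\mu$ and widths $w$, fixed at its start, define
$$W^G(\nu)=\mathbb E^{G,\mu,\nu}\sum_{h=1}^Hw(x_h),\qquad Z=\sum_{\text{visits }x\text{ in the round}}w(x)^2.$$
We omit $\mu$ and the round index when they are clear.

**Lemma A.1** (Standard facts).

*(i) Under Assumption A, $M\in\mathcal C_j$ for all $j\le J$ with probability $1-\delta/2$. For Bernoulli rewards, with probability $1-\delta/2$, $M(x)$ is within Hellinger distance $w_j(x)$ of the empirical outcome law for all $j$ and all visited $x$.*

*(ii) If $G,G'\in\mathcal C_j$, or if $\mathsf h(G(x),G'(x))\le2w_j(x)$ for all $x$, then $|V_i^G(\nu)-V_i^{G'}(\nu)|\le3HW^G(\nu)$.*

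*(iii) $\sum_{j\le J}\min\{Z_j,1\}\le D$.*

*Proof.* (i) We have $\bar r_2\le1-\kappa$, since $\kappa\le\bar r_2(1-\bar r_2)$. Fix a cell and a sample size $t\le K$. By Hoeffding's inequality, an empirical mean errs by more than $\sqrt{L/t}$ with probability at most $2e^{-2L}$. On an alphabet of size at most $4S$, the empirical law has KL divergence above $L/t$ from the true law with probability at most $(t+1)^{4S}e^{-L}$ [7, Theorem 11.2.1]. Take a union bound.

(ii) Replace $G'$ by $G$ one step at a time, starting from the first. At cell $x$, the expected reward plus continuation value changes by at most $2\sqrt2Hw(x)$.

(iii) The potential $\sum_x\log(1+N_j(x)/L)$ lies in $[0,X\log(K+1)]$. Let $n_j(x)$ count visits in round $j$. Since $w_j^2\le2L/(N_j+L)$, that round raises the potential by
$$\sum_x\log\Big(1+\frac{n_j(x)}{N_j(x)+L}\Big)\ge\log\Big(1+\frac{Z_j}{2L}\Big)\ge\frac{\min\{Z_j,1\}}{4L}.\qquad∎$$

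The next lemma is a variant of the chain rule for Hellinger distance; see [9].

**Lemma A.2** (Change of measure). *Run the same algorithms for a fixed number of episodes in games $M$ and $M'$, where $\mathsf h^2(M(x),M'(x))\le\gamma(x)$. Let $I$ be the sum of $\gamma(x)$ over all visits. For any $\eta\le1/100$ and any event $E$ determined by the trajectories and the algorithms' randomness,*
$$\mathbb P_M(E,\ I\le\eta)\le1.3\,\mathbb P_{M'}(E)+250\,\mathbb E_M\min\{I,\eta\}.$$

*Proof.* At the $t$-th visit, let $\ell_t$ be the density of the absolutely continuous part of $M'(x_t)$ with respect to $M(x_t)$, evaluated at the outcome. Let $\beta_t=1-\mathsf h^2(M(x_t),M'(x_t))$. Under $M$, the product $Q_t=\prod_{i\le t}\sqrt{\ell_i}/\beta_i$ is a martingale starting at $1$. Stop it when it leaves $[0.9,1.1]$, or just before a visit that would push the running sum of $\gamma$ above $\eta$.

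Each factor used has conditional variance at most $\beta_t^{-2}-1\le2.05\gamma(x_t)$. Hence
$$\mathbb E(Q_{\rm stop}-1)^2\le1.21\cdot2.05\,\mathbb E\min\{I,\eta\}.$$
By Chebyshev's inequality, the stopped process leaves the interval with probability at most $250\,\mathbb E\min\{I,\eta\}$. If it does not leave and $I\le\eta$, then $\prod_t\ell_t\ge0.9^2\cdot0.99^2\ge1/1.3$. Conclude using $\mathbb P_{M'}(E)\ge\mathbb E_M[\mathbf 1_E\prod_t\ell_t]$. ∎

**Lemma A.3** (Moving a mean). *Let $R$ be a law on $[0,1]$ with mean $m$ and variance $v\ge\kappa$. For any $m'\in[0,1]$, there is a law $R'$ on $[0,1]$ with mean $m'$ and $\mathsf h^2(R,R')\le(m'-m)^2/\kappa^2$. If $R$ is Bernoulli, so is $R'$.*

*Proof.* If $|m'-m|\ge\kappa$, take $\mathrm{Ber}(m')$. Otherwise set $dR'/dR=1+u$, where $u(r)=(m'-m)(r-m)/v\in[-1,1]$. This law has mean $m'$. Since $(\sqrt{1+u}-1)^2\le u^2$, we get $\mathsf h^2\le(m'-m)^2/(2v)$. ∎

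**Lemma A.4** (Expected and realized visits).

*(i) If $Y_k\in[0,y]$ are adapted with conditional means $W_k$, then $\mathbb P(\sum W_k\ge4u,\ \sum Y_k\le u)\le e^{-u/y}$.*

*(ii) Let $\tau\le1$ and $n\ge64H/\tau^2$. In a round played in game $G$,*
$$\mathbb P_G\Big(\frac1n\sum_{k>n}W^G(\nu^k)\ge\frac\tau2,\ Z\le1\Big)\le\frac{\tau}{1000}.$$

*Proof.* (i) Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp(\sum(W_k/2-Y_k)/y)$ is a supermartingale. Apply Markov's inequality.

(ii) Let $Y_k\in[0,H]$ be the total width visited in episode $k$. If $Z\le1$, Cauchy–Schwarz gives $\sum_{k>n}Y_k\le\sqrt{nH}\le n\tau/8$. Part (i) bounds the probability by $e^{-n\tau/(8H)}\le e^{-8/\tau}\le\tau/1000$. ∎

## B Proofs for Section 3

**Construction of the hard instance.** For $z\in\{0,1\}^{S-1}$, define $M_z$ as follows.

- At step 1, the follower chooses *in* or *out* and receives $\mathrm{Ber}(1/2)$. The leader receives $1$ if he chooses in. All her other rewards are $0$.
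- Out leads to a sink, where he receives $\mathrm{Ber}(5/8)$.
- In leads to a uniformly random one of $S-1$ *doors*. At door $s$, he receives $\mathrm{Ber}(3/4)$ if the leader plays $z_s$, and $\mathrm{Ber}(1/4)$ otherwise.

Let $\alpha(\mu)$ be the average, over doors $s$, of the probability that $\mu$ plays $z_s$. Call $\mu$ *poor* if $\alpha(\mu)\le5/8$. Under a poor policy, out beats in by at least $1/16$, so $\phi_0(\mu)=0$. Under the policy that plays $z$, in beats out by $1/8$, so $\mathsf{OPT}_\varepsilon\ge1-8\varepsilon$. Poor policies therefore violate (1).

Let $z$ be uniform. Suppose $\mu$ is chosen after reading at most $(S-1)/8$ coordinates of $z$. The conditional mean of $\alpha(\mu)$ is at most $9/16$, so Hoeffding's inequality gives
$$\mathbb P(\mu\text{ is not poor})\le e^{-(S-1)/128}. \tag{3}$$

**Proof of Theorem 1(a).** Compare the real run with one in which the follower always goes out. The latter is independent of $z$, and the two agree until a policy that is not poor is announced. By (3), all $J$ announcements and the output are poor, except with probability $(J+1)e^{-(S-1)/128}\le1/3$. Averaging over $z$ gives the claim. ∎

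**Proof of Theorem 1(b).** Let *Base* be the learner that acts uniformly at random during training, estimates all $2^{S+1}$ deterministic Markov policies by importance weighting, and then plays the best one. Weights are at most $4$. So with $CS/(2\rho^2)$ or more training episodes, Hoeffding's inequality shows that Base satisfies (2) in every game, except with probability $e^{-S}$.

Compare with a run in which he selects the empirically best policy among those that go out. That choice uses only the episodes in which he went out, so the leader's view is independent of $z$. The two runs agree while announcements are poor and Base succeeds. Thus (1) holds with probability at most $(J+1)e^{-(S-1)/128}+Je^{-S}\le1/3$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Let $\tau=\varepsilon/(12H)$ and $\eta_0=\kappa^2/30000$. Take the least $J$ with $J\ge4D/\eta_0$. Since $D$ is polylogarithmic in $J$, this gives $J=\tilde O(HS^2AB/\kappa^2)$.

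**Correctness.** If $M\in\mathcal C_j$ and the algorithm stops at $j$, then
$$\phi_\rho(\mu_j)\ge\phi_\varepsilon^{G_j}(\mu_j)-\varepsilon/2\ge\mathsf{OPT}_\varepsilon-\varepsilon.$$
It remains to show that the algorithm stops.

**Lemma C.1.** *If the test in Step 2 fails, there are $G\in\mathcal C_j$ and $\nu\in\mathsf{BR}^G_\rho(\mu_j)$ with $W^G(\nu)\ge\tau$.*

*Proof.* Let $G$ violate the test, let $\nu$ attain $\phi_\rho^G(\mu_j)$, and let $\nu'$ be an exact best response in $G_j$. Suppose that both $W^G(\nu)$ and $W^{G_j}(\nu')$ are below $\tau$. By Lemma A.1(ii), the values of each of these policies differ by at most $\varepsilon/4$ between the two games. Hence
$$U^{G_j}\le V_2^G(\nu')+\varepsilon/4\le V_2^G(\nu)+\rho+\varepsilon/4\le V_2^{G_j}(\nu)+\rho+\varepsilon/2.$$
As $\rho\le\varepsilon/2$, we have $\nu\in\mathsf{BR}_\varepsilon^{G_j}(\mu_j)$. Therefore $\phi_\varepsilon^{G_j}(\mu_j)\le V_1^{G_j}(\nu)\le\phi_\rho^G(\mu_j)+\varepsilon/4$, contradicting the choice of $G$. So one of $(G,\nu)$ and $(G_j,\nu')$ has the required property. ∎

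**Lemma C.2** (Every learner explores). *Suppose $M,G\in\mathcal C_j$, $\nu\in\mathsf{BR}^G_\rho(\mu_j)$ and $W^G(\nu)\ge\tau$. Then any $\rho$-learner, run against $\mu_j$ in the true game $M$, has $Z_j>\eta_0$ with probability at least $1/2$.*

*Proof.* Define a game $G'$ with the transitions of $G$ and the leader rewards of $M$. Its follower rewards have means $\bar r_2^G(x)+\kappa w(x)\le1$, with laws obtained from those of $M$ by Lemma A.3. Then
$$\mathsf h^2(M(x),G'(x))\le4w(x)^2+\frac{(2+\kappa)^2w(x)^2}{\kappa^2}\le\frac{6w(x)^2}{\kappa^2}. \tag{4}$$
Moreover, $W^{G'}=W^G$ and $V_2^{G'}=V_2^G+\kappa W^G$. Evaluating at $\nu$ gives $U^{G'}\ge U^G-\rho+\kappa\tau$.

The game $G'$ is fixed before the round begins, so the learner satisfies (2) in $G'$ with probability at least $2/3$. Since $V_2^G(\nu^k)\le U^G$, on that event
$$\frac1n\sum_{k>n}W^G(\nu^k)\ge\tau-\frac{2\rho}\kappa\ge\frac\tau2.$$
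Lemma A.4(ii) now gives $\mathbb P_{G'}(Z\le\eta_0)\le1/3+1/1000$.

Apply Lemma A.2 with (4) and $\eta=6\eta_0/\kappa^2=1/5000$. The events $I\le\eta$ and $Z\le\eta_0$ coincide, so
$$\mathbb P_M(Z\le\eta_0)\le1.3\cdot0.335+0.05<1/2.\qquad∎$$

**Number of rounds.** Let $\xi_j=0$ if round $j$ is played with $M\in\mathcal C_j$ and $Z_j\le\eta_0$. Let $\xi_j=1$ otherwise. By the two lemmas, $\xi_j$ has conditional mean at least $1/2$ given the past. Azuma's inequality gives $\sum_{j\le J}\xi_j>J/4$, except with probability $e^{-J/8}\le\delta/2$.

On the other hand, if all $J$ rounds are played with $M\in\mathcal C_j$, Lemma A.1(iii) gives $\sum_j\xi_j\le D/\eta_0\le J/4$. Together with Lemma A.1(i), this shows that the algorithm stops correctly with probability at least $1-\delta$. ∎

### C.2 Proof of Theorem 3

**Construction of the hard instance.** Let $S_0=2^{H-3}\le S-1$, $q=S_0/2$ and $\beta=160\varepsilon$. By the Gilbert–Varshamov bound, there is a binary linear code of length $q$ and dimension $\lfloor q/50\rfloor$ whose dual distance exceeds some $k=\Omega(q)$. View it as a set $\mathcal V\subset\{\pm1\}^q$. Then $|\mathcal V|\le e^{q/64}$, and any $k$ coordinates of a uniform element of $\mathcal V$ are independent and uniform.

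At the root, follower action 1 goes *in*, and all other actions go *out* to an absorbing sink. The leader's only reward is $1$ for in. Going in leads to a binary tree, where her actions select one of $S_0$ leaves $s$. At the leaf, the triple $y=(s,a,b)$ leads to a final *door* $(i,e)\in[q]\times\{\pm1\}$ with probability
$$\frac{1+e\beta v_y(i)}{2q}.$$
One uniformly random triple $y^\star$ has $v_{y^\star}$ uniform in $\mathcal V$. All other $v_y$ are independent and uniform in $\{\pm1\}^q$.

Follower rewards are Bernoulli with mean $1/2$, modified as follows.

- At the root, actions other than 1 and 2 lose $1/8$.
- At all other states except the leaves, actions other than 1 lose $1/8$.
- At a door, leader action 1 (called $+$) adds $1/8$. Her other actions (called $-$) subtract $1/8$.
- The last step at the sink adds $\beta/16$.

The class $\Pi$ contains one policy $\mu_{y,u}$ for each $y=(s,a,b)$ and $u\in\mathcal V$. It steers to $s$ and plays $a$. At door $(i,e)$, it plays $e\cdot u(i)$ if the follower has just played $b$, and $-$ otherwise.

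Against $\mu_{y,u}$, the best policy that goes in beats the best policy that goes out by
$$\frac\beta8\Big(\frac{\langle v_y,u\rangle}q-\frac12\Big).$$
For $y=y^\star$ and $u=v_{y^\star}$, this is $10\varepsilon$, so $\mathsf{OPT}_\varepsilon\ge0.9$. By Hoeffding's inequality, except with probability $SABe^{-q/64}\le0.01$, we have $\langle v_y,u\rangle\le q/4$ for all $y\ne y^\star$ and $u\in\mathcal V$. For those policies out wins by at least $5\varepsilon$. Achieving (1) then requires identifying $y^\star$.

**Construction of the follower.** Each $\mu_{y,u}$ remembers one bit, so in any game it induces an MDP with $2S$ states. Call the MDP obtained from our construction with $\beta=0$ the *reference*, and let $\mathcal R$ be its reachable step-state pairs.

In the reference, the root has two optimal actions, and every other element of $\mathcal R$ has one. All other actions have optimal $Q$-values lower by $1/8$. This gives two optimal policies $\nu_{\rm in}$ and $\nu_{\rm out}$, extended arbitrarily outside $\mathcal R$. Under uniform play, each element of $\mathcal R\times[B]$ is visited with probability at least $1/(SB^3)$.

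Let $\theta=1/(100H^2)$ and $N=\lceil CSH^4\log(SAB)/\rho\rceil$. The follower proceeds as follows.

1. He plays uniformly for $2SB^3N$ episodes. He checks that play never leaves $\mathcal R$ and that each element of $\mathcal R\times[B]$ gets $N$ visits. He also checks that, over those first $N$ visits, its empirical mean reward and transition law (in $\ell_1$) are within $\theta/2$ of the reference.
2. If the check fails, he runs a standard polynomial PAC algorithm with confidence $0.9$. We take $n$ large enough for this.
3. If it passes, he plays each of $\nu_{\rm in},\nu_{\rm out}$ for $m=\lceil CH^2\log(SAB)/\rho^2\rceil$ episodes, and keeps the empirically better one for the rest of the round.

This is a $\rho$-learner. Indeed, consider any game. By standard concentration, except with probability $0.1$, the check passes only if every element of $\mathcal R\times[B]$ is truly within $\theta$ of the reference and leaves $\mathcal R$ with probability at most $\rho/(2H^2)$. In that case, backward induction shows that optimal $Q$-values on $\mathcal R$ are within $2H^2\theta<1/16$ of the reference. An optimal policy therefore agrees on $\mathcal R$ with $\nu_{\rm in}$ or $\nu_{\rm out}$, so one of these two is $\rho/2$-optimal. Step 3 estimates both to within $\rho/4$, except with probability $0.1$.

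**Reduction to a search problem.** We may assume $J\le S^2AB$. Since $\varepsilon\le(SAB)^{-C}$, we have $\beta\le\theta/4$, and Step 1 uses at most $m$ episodes. On our instances, with probability $0.9$, all checks pass and all estimates are accurate in all $J$ rounds.

Simulate the interaction using samples from the door distributions. Abort if a check fails. If the follower ever keeps $\nu_{\rm in}$, stop and name the current triple. Otherwise name the triple of the leader's output. This uses at most $2mJ$ samples, and it finds $y^\star$ with probability at least $2/3-0.11>1/2$.

**Proof of the lower bound.** Let $t=\lfloor k^2/(400\beta^2q)\rfloor=\Omega(S/\varepsilon^2)$. We claim that $t$ samples from one triple distinguish $v\sim\mathcal V$ from uniform $v$ with advantage at most $0.1$.

Condition on the indices, with $i$ appearing $t_i$ times. By Pinsker's inequality, the two possible laws of the signs at $i$ are within total variation $2\beta\sqrt{t_i}$. These signs can thus be generated by a procedure that reads $v(i)$ with at most that probability, independently of $v$. The expected number of coordinates read is at most $2\beta\sqrt{qt}\le k/10$. If at most $k$ are read, the two laws agree. Markov's inequality proves the claim.

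When every $v_y$ is uniform, the search is independent of $y^\star$. At most $2mJ/t+1$ triples are named or sampled more than $t$ times. By the claim,
$$\frac12\le0.1+\frac{2mJ/t+1}{S_0AB}.$$
Since $m=O(H^4\log(SAB)/\varepsilon^2)$, the theorem follows. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 4

We use the games $M_z$ of Appendix B, together with identity testing [22]. Given a known law on $k$ points, $O(\sqrt k/\gamma^2)$ samples distinguish it from any law at total variation distance at least $\gamma$, with probability $2/3$. A majority vote reduces the error to $\delta'$ at the cost of a factor $O(\log(1/\delta'))$.

**Construction of the follower.** Let $\omega$ list the states, actions and follower rewards of an episode, with rewards randomly rounded to bits of the same mean. It takes at most $64S$ values. When the follower acts uniformly in a game $G$, its law factors as
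$$q^G_\mu(\omega)=\mu(\omega)g^G(\omega).$$
Here $\mu(\omega)$ is the product of the leader's two action probabilities, and $\sum_\omega g^G(\omega)=4$. Write $g^z$ and $q^z_\mu$ for the case $G=M_z$.

Let $\lambda=1/2000$. The follower $F_z$ keeps a list of tested commitments. Let $e(\omega)$ be the maximum of $\mu'(\omega)$ over this list, initially $0$. When $\mu$ is announced, he does the following.

1. If $\sum_\omega(\mu(\omega)-e(\omega))_+\,g^z(\omega)>\lambda$, he adds $\mu$ to the list. He then acts uniformly and tests the episodes against $q_\mu^z$, with $\gamma=\lambda^2$ and $\delta'=\lambda\delta_0/8$.
2. If no test has ever rejected and $\mu$ is poor for $z$, he runs Base restricted to going out, including during training. Otherwise he runs Base.

Each test raises $\sum_\omega e(\omega)g^z(\omega)\le4$ by more than $\lambda$, so there are at most $4/\lambda$ tests in the entire run. Together they take $O(\sqrt S\log(1/\delta_0))\le(S-1)/8$ episodes.

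**$F_z$ is a persistent learner.** Fix any game $G$ and any leader. Except with probability $\delta_0/2$, every accepted $\mu'$ has $\mathrm{TV}(q^G_{\mu'},q^z_{\mu'})\le\lambda^2$. On this event, if no test has rejected, the current $\mu$ satisfies
$$\mathrm{TV}(q_\mu^G,q_\mu^z)=\sum_\omega\mu\,(g^z-g^G)_+\le\sum_{\mu'\text{ tested}}\mathrm{TV}(q^G_{\mu'},q^z_{\mu'})+\sum_\omega(\mu-e)_+\,g^z\le5\lambda.$$
By importance weighting, the value of any follower policy is the mean under $q_\mu^G$ of a fixed function with range $[0,8]$. All values in $G$ are therefore within $40\lambda<1/32$ of those in $M_z$. If $\mu$ is poor, going out is then optimal in $G$ too, and the restriction loses nothing. Finally, Base fails with probability at most $e^{-S}\le\delta_0/2$.

**The leader fails.** Draw $z$ uniformly and run $F_z$ in $M_z$. The condition in Step 1 does not depend on $z$, because $\mu(\omega)$ and $e(\omega)$ do not involve rewards.

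Compare with a follower who plays the same test episodes, ignores their results, and always runs the restricted Base. He does not use $z$, and his entire run visits at most $(S-1)/8$ doors. The two runs agree until a test rejects or an announcement is not poor. By (3), the leader achieves (1) with probability at most $\delta_0/2+(J+1)e^{-(S-1)/128}\le1/3$. ∎

### D.2 Proof of Theorem 5

Let $\mathcal F_j$ be the record before round $j$, including both players' past randomness. Its likelihood depends on the game only through the outcomes. Hence, given $\mathcal F_j$, the games $M$ and $G_j$ are independent and identically distributed. In particular,
$$\mathbb E\,\mathsf{OPT}^{G_j}_\varepsilon=\mathbb E\,\mathsf{OPT}^M_\varepsilon. \tag{5}$$
Let $\mathcal E_j$ be the event that $\mathsf h(M(x),G_j(x))\le2w_j(x)$ for all $x$. Applying Lemma A.1(i) to both games gives $\mathbb P(\mathcal E_j^c)\le\delta$.

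**Lemma D.1** (The bluff succeeds). *Let $\mathcal B_j$ be the event that the policies actually played in round $j$ violate (2) when evaluated in $G_j$. Then*
$$\sum_{j\le J}\mathbb P(\mathcal B_j\cup\mathcal E_j^c)\le J(\delta+1.3\delta_0)+1400D.$$

*Proof.* Let $p(\mathcal F_j,G)$ be the probability that the follower violates (2) for $G$ when he continues from $\mathcal F_j$, the leader announces $\mu(G)$, and outcomes are drawn from $G$.

For each fixed $M$, apply his guarantee to the leader who runs Algorithm 2 for $j-1$ rounds and then announces $\mu(M)$. Averaging over the prior gives
$$\mathbb E\,p(\mathcal F_j,G_j)=\mathbb E\,p(\mathcal F_j,M)\le\delta_0.$$
Now condition on $(\mathcal F_j,M,G_j)$ in $\mathcal E_j$. Lemma A.2, with $\gamma=4w_j^2$ and $\eta=1/100$, bounds the conditional probability of $\mathcal B_j$ by
$$1.3\,p(\mathcal F_j,G_j)+1000\,\mathbb E\min\{Z_j,1\}+\mathbb P(Z_j>1/400).$$
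The last term is at most $400\,\mathbb E\min\{Z_j,1\}$. Take expectations and sum using Lemma A.1(iii). ∎

**Proof of part (a).** Take the least $J\ge1401D/\tau$. Set
$$t=\frac\tau{2X},\qquad N_0=\frac{4H^2L}{\tau^2},\qquad\Delta=\frac{4\rho}t\le\kappa.$$

*Coverage of the true best responses.* Fix $M$ and a cell $x$. Let $E_{j,x}$ be the event that some $\nu\in\mathsf{BR}^M_\rho(\mu_j)$ visits $x$ with probability at least $t$, while $x$ has at most $2N_0$ visits by the end of round $j$.

Let $M^x$ be $M$ with $\bar r_2(x)$ raised by $\Delta$. This game does not depend on the data, so the follower's guarantee applies to it. If $E_{j,x}$ occurs and (2) holds for $M^x$, his last $n$ policies visit $x$ with average probability at least $t-2\rho/\Delta=t/2$. Since $nt/8\ge2N_0$, Lemma A.4(i) gives
$$\mathbb P_{M^x}(E_{j,x})\le\delta_0+e^{-2N_0}\le\frac{\tau}{4X}+\frac{\tau}{10X}.$$
Apply Lemmas A.2 and A.3 to the first $j$ rounds, with $\gamma=\Delta^2/\kappa^2$ at $x$ and $0$ elsewhere. Take $\eta=2N_0\Delta^2/\kappa^2$, which is at most $\tau/(1000X)$ by the assumption on $\rho$. We obtain $\mathbb P_M(E_{j,x})\le\tau/X$.

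Suppose that no $E_{j,x}$ occurs and that $Z_j\le1$. Let $\nu\in\mathsf{BR}_\rho^M(\mu_j)$. Every cell that $\nu$ visits with probability at least $t$ has $N_j(x)\ge N_0$. Otherwise round $j$ would visit it more than $N_0$ times with $w_j(x)^2\ge L/N_0$, giving $Z_j>1$. Therefore
$$W^M(\nu)\le Xt+H\sqrt{L/N_0}=\tau. \tag{6}$$

*Near-optimality.* Call round $j$ *good* if $\mathcal E_j\setminus\mathcal B_j$ holds, no $E_{j,x}$ occurs, $Z_j\le1$, and $\frac1n\sum_{k>n}W^M(\nu^k)<\tau/2$. By Lemmas D.1, A.1(iii) and A.4(ii), a uniformly random round fails to be good with probability at most
$$\delta+1.3\delta_0+1401D/J+\tau+\tau/1000\le4\tau.$$
In a good round, (2) for $G_j$ and Lemma A.1(ii) give $U^{G_j}\le U^M+\rho+\varepsilon/8$. By (6), every $\nu\in\mathsf{BR}_\rho^M(\mu_j)$ then satisfies
$$V_2^{G_j}(\nu)\ge U^M-\rho-\varepsilon/4\ge U^{G_j}-\varepsilon.$$
Thus $V_1^M(\nu)\ge V_1^{G_j}(\nu)-\varepsilon/4\ge\mathsf{OPT}_\varepsilon^{G_j}-1/K-\varepsilon/4$. With (5), we conclude that
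$$\mathbb E\,\phi_\rho(\hat\mu)\ge\mathbb E\,\mathsf{OPT}_\varepsilon-1/K-\varepsilon/4-4H\tau\ge\mathbb E\,\mathsf{OPT}_\varepsilon-\varepsilon.\qquad∎$$

**Proof of part (b).** Let $n'=\lceil R/\varepsilon\rceil$ and $\delta=\delta_0=1/K$. An incomplete last round costs at most $Hn'$, so assume $K=Jn'$.

The terms of the follower's regret are nonnegative. His average suboptimality over any whole round is therefore at most $\varepsilon$ with probability $1-\delta_0$. Lemma D.1 holds, with the same proof, for this condition in place of (2).

A mixture of follower policies is equivalent to a single policy, by Kuhn's theorem. Outside $\mathcal B_j$, the uniform mixture of the round's policies thus lies in $\mathsf{BR}^{G_j}_\varepsilon(\mu_j)$. By Lemma A.1(ii), summing over the round,
$$\sum_k\big(\mathsf{OPT}_\varepsilon^{G_j}-V_1^M(\nu^k)\big)\le\frac{n'}K+Hn'\,\mathbf 1\{\mathcal B_j\cup\mathcal E_j^c\}+3H\sum_kW^M(\nu^k).$$
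The last sum has the same expectation as the total width visited in the round. By Cauchy–Schwarz, that total is at most
$$Hn'\,\mathbf 1\{Z_j>1\}+\sqrt{Hn'\min\{Z_j,1\}}.$$
By Lemma A.1(iii), these bounds sum over rounds to at most $Hn'D+\sqrt{HKD}$. Using (5) and Lemma D.1, the leader's regret is $O(H^2Dn'+H\sqrt{HKD})$. Substitute $D=\tilde O(HS^2AB)$. ∎

## E Proofs for Section 6

**Proof of Theorem 6(a).** Let $L=d\log(K+1)+2\log(4/\delta)$. At the start of a round, set $\Lambda=LI+\sum ff^\top$, summing over past plays, and let $\hat\theta_i$ be the corresponding ridge estimates. Define
$$\mathcal C_j=\{(\theta_1,\theta_2):\|\theta_i\|_2\le1,\ \|\theta_i-\hat\theta_i\|_\Lambda\le2\sqrt L\},\qquad w(a,b)=\sqrt L\,\|f(a,b)\|_{\Lambda^{-1}}\le1.$$
By [1, Theorem 2], for each $i$, with probability $1-\delta/4$ and at all times,
$$\|\theta_i-\hat\theta_i\|_\Lambda\le\sqrt{2\log(4/\delta)+\log\det(\Lambda/L)}+\sqrt L\le2\sqrt L.$$
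So the true game lies in every $\mathcal C_j$ with probability $1-\delta/2$. Correctness upon stopping follows as before.

Mean rewards in any two members of $\mathcal C_j$ differ by at most $4w$. If the test fails at $a$, the proof of Lemma C.1 therefore gives $G\in\mathcal C_j$ and $b\in\mathsf{BR}^G_{\varepsilon/2}(a)$ with $w(a,b)\ge\varepsilon/16$. Write $f=f(a,b)$. Let $G'$ have the true $\theta_1$ and
$$\theta_2'=\theta_2^G+16\sqrt L\,\frac{\Lambda^{-1}f}{\|f\|_{\Lambda^{-1}}},\qquad\text{so that }\|\theta_2'\|_2\le17.$$
Relative to $G$, this raises the mean of $b$ by $16w(a,b)\ge\varepsilon$, so $U^{G'}\ge U^G+\varepsilon/2$. It changes the mean of any $b'$ by at most $16w(a,b')$. Hence (2) in $G'$, with $\rho=\varepsilon/4$, forces an average expected width of at least $\varepsilon/64$.

Lemma A.4(ii), with $H=1$ and $\tau=\varepsilon/32$, gives $\mathbb P_{G'}(Z\le1)\le0.335$. For Gaussian noise, the squared Hellinger distance between outcomes in $M$ and $G'$ is at most $(20w)^2/8=50w^2$. Lemma A.2 with $\eta=1/5000$ then gives $\mathbb P_M(Z>\eta/50)\ge1/2$.

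Each round raises $\log\det\Lambda$ by at least $\log(1+Z/L)$, and the total increase is at most $d\log(K+1)$. The counting argument of Appendix C.1 shows that $J=O(dL\log(K+1))=\tilde O(d^2)$ suffices. ∎

**Proof of Theorem 6(b).** Let $q=d-2$, $a\in\{\pm1\}^q$ and $b\in\{\text{in},\text{out}\}$. For $v$ uniform in $\{\pm1\}^q$, set
$$f(a,\text{in})=\tfrac1{\sqrt2}(a/\sqrt q,\,1,\,0),\qquad f(a,\text{out})=(0,0,1),$$
$$\theta_1=(0,1,0),\qquad\theta_2=(8\sqrt2\,\varepsilon v/\sqrt q,\,0,\,6\varepsilon).$$
The follower's means are $8\varepsilon\langle a,v\rangle/q$ for in and $6\varepsilon$ for out. The leader's are $1/\sqrt2$ and $0$. Thus $\mathsf{gap}_\varepsilon=0$, and (1) requires $\langle\hat a,v\rangle>3q/4$. Success with probability $2/3$ implies $\mathbb E\langle\hat a,v\rangle\ge q/6$.

Flipping one coordinate of $v$ changes every mean by at most $16\varepsilon/q$. After $T$ adaptively chosen samples, Pinsker's inequality therefore gives $\mathbb E[\hat a_iv_i]\le8\varepsilon\sqrt T/q$. Summing over $i$ yields $T\ge q^2/(48\varepsilon)^2$.

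Finally, sampling both actions equally and keeping the better one is an $(\varepsilon/4)$-learner with $n=\lceil2^{16}/\varepsilon^2\rceil$. Against it, the leader needs at least $T/(2n)=\Omega(d^2)$ rounds. ∎
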